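\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Limits of Learning-Augmented Online TRP on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much location predictions can help deterministic algorithms for the online traveling repairperson problem on a line. Guragain and Sharma gave a lower bound of $3$ and an upper bound of $2+\sqrt3\approx3.732$ on a half-line. Their analysis compares each request separately with the optimum, and their round trips do not depend on the arrivals. We determine the limits of both choices. When each request is compared with its completion time in an optimal schedule, the best ratio is exactly $2+\sqrt3$ on a half-line and exactly $9$ on a line, even with perfect predictions. For the sum of completion times on a half-line, we find the best ratio of arrival-independent routes for every known bound on the multiplicative prediction error. It rises from about $2.887$, the root of $(c-1)\ln c=2$, to $2+\sqrt3$. In particular, ratio $3$ can be beaten for the sum on a half-line with perfect predictions. Finally, when requests have weights that are revealed only on arrival, we prove a lower bound of $15/7$ for the weighted sum on a half-line. It holds for every deterministic algorithm, even if all locations and arrival times are predicted perfectly.
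\end{abstract}

\section{Introduction}

In the online \emph{traveling repairperson problem} (TRP), requests appear over time on a line $\mathcal L$. A unit-speed server must visit them so that the sum of their completion times is small. In the \emph{original} model, nothing is known about a request before it arrives. Guragain and Sharma~\cite{GS} introduced a \emph{prediction} model, in which the server receives a predicted location for every request at time $0$. On a half-line, they gave a lower bound of $3$ and an upper bound of $2+\sqrt3$. On a line, they stated an upper bound of $\min\{2+\sqrt3+4\delta,4\}$, where $\delta$ is the largest error divided by the length of $\mathcal L$. They asked for a stronger lower bound and for an algorithm that does not know the error.

Two features of their work determine how far these bounds can move. First, the analysis is \emph{request-wise}: it bounds the ratio of every single request. This implies an upper bound for the sum, but one late request does not imply a lower bound for the sum. Second, the round-trip algorithms are \emph{request-independent}: the predictions fix the route, and arrivals do not change it. We find the best ratios that these features allow on a half-line. We also prove a lower bound that assumes neither feature.

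\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llllll}
\toprule
{\bf Ratio}&{\bf Algorithms}&{\bf Space}&{\bf Predictions}&{\bf Stated in \cite{GS}}&{\bf This paper}\\
\midrule
Request-wise&all&half-line&perfect&$[3,\,3.732]$&$=2+\sqrt3$\\
Request-wise&all&line&perfect&(other benchmark)&$=9$\\
Sum&request-independent&half-line&perfect&$[3,\,3.732]$&$=c(1)\approx2.887$\\
Sum&request-independent&half-line&known factor $\lambda$&$[3,\,3.732]$&$=c(\lambda)$\\
Sum&request-independent&line&$\delta>0$&$\le3.732+4\delta$ ($\delta<0.067$)&$=9$\\
Weighted sum&all&half-line&all but the weights&--&$\ge15/7$\\
\bottomrule
\end{tabular}
\caption{Deterministic bounds for online TRP. An equality means matching lower and upper bounds.}
\label{table:results}
\end{table}

\vspace{1mm}
\noindent{\bf Our Results.}
All algorithms in this paper are deterministic. On a half-line, predictions have \emph{error factor} $\lambda\ge1$ if a request predicted at $p$ always arrives in $[p,\lambda p]$. For $1\le\lambda\le2+\sqrt3$, let $c(\lambda)$ be the unique root $c>1$ of
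\begin{equation}\label{eq:curve}
(c-1)\Bigl(\lambda-1+\ln\frac c\lambda\Bigr)=2\lambda .
\end{equation}
For larger $\lambda$, let $c(\lambda)=2+\sqrt3$. For example, $c(1)\approx2.887$, $c(1.5)\approx3.318$ and $c(2)\approx3.544$.

\begin{itemize}
\item The best request-wise ratio with perfect predictions is $2+\sqrt3$ on a half-line and $9$ on a line. Both values can be attained without predictions. For every $\delta>0$, the best ratio of request-independent algorithms on a line is $9$, even for the sum. So the bound $2+\sqrt3+4\delta$ of \cite{GS} does not hold as stated. ({\bf Section~\ref{sec:wise}})

\item If request weights are revealed only on arrival, no algorithm has ratio below $15/7\approx2.143$ for the weighted sum on a half-line, even if it knows all locations and arrival times. The bound carries over to the original, unweighted model. ({\bf Section~\ref{sec:all}})

\item With error factor $\lambda$, no request-independent algorithm has ratio below $c(\lambda)$ for the sum, on a half-line or a line. ({\bf Section~\ref{sec:curve}})

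\item On a half-line, a request-independent algorithm that is given $\lambda$ attains $c(\lambda)$. If the error exceeds $\lambda$, its ratio is still at most $3+2/(c(\lambda)-1)$. This trade-off is optimal among request-independent algorithms. ({\bf Section~\ref{sec:alg}})
\end{itemize}

Table~\ref{table:results} lists the bounds. Since $c(1)<3$, the half-line lower bound of $3$ in \cite{GS} should be read as a request-wise bound.

\vspace{2mm}
\noindent{\bf Related Work.}
In the original model on a line, Feuerstein and Stougie~\cite{FS} proved a lower bound of $1+\sqrt2$ and gave a $9$-competitive algorithm based on linear search. For general metrics, the upper bound has been lowered to $5.83$~\cite{KPPS}, to $4$~\cite{BKL}, and recently to $3.877$~\cite{MS1}. For the sum on a half-line, we recall a lower bound of $2$ and an upper bound of $3.5$ from Lipmann's thesis~\cite{Lip}. We have not rechecked these two bounds and do not use them. Our bound of $15/7$ concerns the half-line and does not improve $1+\sqrt2$ on the line.

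Geometric round trips on a half-line also appear in the multi-server algorithms of Bonifaci and Stougie~\cite{BS} and of Maharjan and Sharma~\cite{MS2}, whose ratio is $2+\sqrt3$ with one server per half-line. We take the terms \emph{request-wise} and \emph{request-independent} from \cite{MS2}. Predicted or known locations were studied earlier for the makespan objective~\cite{GLS,BEHX}. Asking for one guarantee with good predictions and another with bad ones follows \cite{LV}.

Two of our tools are classical. Our algorithm shifts a geometric sequence at random and then picks the best shift, as Goemans and Kleinberg~\cite{GK} do for offline TRP. The matching lower bound spreads requests with density $1/p^2$, a standard choice in search games; see \cite{BN}.

\section{Model, Definitions, and Notations}

\noindent{\bf Model.}
The space $\mathcal L$ is the line $\mathbb R$ or the half-line $[0,\infty)$, with origin $o=0$. When we discuss $\delta$, it is a segment that contains $o$. A \emph{route} is a $1$-Lipschitz function $y:[0,\infty)\to\mathcal L$ with $y(0)=0$. An input $\mathcal R$ is a finite list of requests. Request $r_i$ has an actual location $a_i$, a predicted location $p_i$, and an integer arrival time $t_i\ge0$. Its completion time $C_i$ is the first time $t\ge t_i$ with $y(t)=a_i$.

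An \emph{excursion} of a route on the half-line is a maximal open time interval on which $y>0$. Its \emph{height} is the largest position reached during it.

\vspace{1mm}
\noindent{\bf Competitive Ratios.}
Let $ON(\mathcal R)=\sum_iC_i$ be the cost of an online algorithm $ON$. Let $OPT(\mathcal R)=\sum_iC_i^*$ be the cost of an optimal offline route, which also respects the arrival times. Clearly $C_i^*\ge\max\{|a_i|,t_i\}$. We call $ON$ \emph{$c$-competitive} if $ON(\mathcal R)\le c\cdot OPT(\mathcal R)$ on every input. We call it \emph{request-wise $c$-competitive} if $C_i\le c\,C_i^*$ for every request of every input. Our lower bounds hold however ties between optimal routes are broken.

In \cite{GS}, $C_i^*$ is replaced by the larger of $t_i$ and the time at which a tour that is optimal without arrival times reaches $a_i$. On a half-line this benchmark is $\max\{a_i,t_i\}\le C_i^*$, so our half-line lower bound applies to it too. On a line the two benchmarks are not comparable.

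\vspace{1mm}
\noindent{\bf Prediction Model and Error.}
The algorithm receives the list of all $p_i$, with repetitions, at time $0$. It learns $a_i$ and $t_i$ at time $t_i$. Predictions are \emph{perfect} if $a_i=p_i$ for all $i$. The error measure of \cite{GS} is $\delta=\max_i|a_i-p_i|/|\mathcal L|$. It can be made small simply by lengthening $\mathcal L$. We therefore also use the scale-free condition $p_i\le a_i\le\lambda p_i$. A two-sided guarantee $|a_i-p_i|\le\xi p_i$ with $\xi<1$ takes this form, with $\lambda=(1+\xi)/(1-\xi)$, after all predictions are multiplied by $1-\xi$.

\vspace{1mm}
\noindent{\bf Request-Independent Algorithms.}
An algorithm is \emph{request-independent} if its route depends only on $\mathcal L$, the predictions, and the error parameter. Stopping after the last request has been served makes no difference. All algorithms in \cite{GS} are of this kind, except that the algorithm of \cite{BKL} is called when $\delta\ge0.067$.

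\vspace{1mm}
\noindent{\bf Two Functions.}
For $c>1$ and $\lambda\ge1$, let
\[
\rho(c)=1+\frac{2c}{c-1}=3+\frac2{c-1},\qquad
g(c,\lambda)=(c-1)\Bigl(\lambda-1+\ln\frac c\lambda\Bigr)-2\lambda .
\]
We have $\rho(c)>c$ for $c<2+\sqrt3$, with equality at $c=2+\sqrt3$.

\begin{observation}\label{obs:root}
Let $1\le\lambda\le2+\sqrt3$. Then $g(\cdot,\lambda)$ is strictly increasing, and its root satisfies $\lambda\le c(\lambda)\le2+\sqrt3$.
\end{observation}
\begin{proof}
Since $\lambda-1-\ln\lambda\ge0$, the function increases from $-2\lambda$ to $\infty$. Also $g(\lambda,\lambda)=(\lambda-1)^2-2\lambda\le0$. Finally, $g(2+\sqrt3,\cdot)$ is convex, and its value and derivative vanish at $2+\sqrt3$. It is therefore nonnegative.
\end{proof}

\section{$(2+\sqrt3)$- and $9$-Competitive Request-Wise Lower Bounds}
\label{sec:wise}

We use a large group of distant requests, called \emph{anchors}. Their arrival time decides what $OPT$ does from the start, but $ON$ learns this time too late. We need two facts about routes.

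\begin{lemma}\label{lem:trip}
Let $c>1$, and let $(T,T')$ be the excursion in which a route on the half-line first reaches an integer $N\ge1$. Let $X$ be its height and $a=\lfloor X\rfloor+1>N$. If $T'\le c(T+1)$, then the route does not reach $a$ before time $\rho(c)a-3c/(c-1)$.
\end{lemma}
\begin{proof}
We have $2X\le T'-T\le T'(1-1/c)+1$. Hence $T'\ge\frac c{c-1}(2X-1)\ge\frac c{c-1}(2a-3)$. No excursion up to time $T'$ reaches $a$, so $a$ is not reached before time $T'+a$.
\end{proof}

\begin{lemma}\label{lem:search}
For every $c<9$ there is an integer $H$ such that no route on the line visits each integer $a\in[-H,H]$ by time $c|a|$.
\end{lemma}
\begin{proof}
We use the linear search theorem~\cite{BN,BCR}: for $c<9$ and any constant $b$, no route visits every $x\in\mathbb R$ by time $c|x|+b$. Suppose that a route as in the lemma exists for each $H$. By the Arzel\`a--Ascoli theorem, a subsequence of these routes converges uniformly on bounded time intervals. The limit visits every integer $a$ by time $c|a|$. It thus visits every real $x$ by time $c|x|+c$, a contradiction.
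\end{proof}

\begin{theorem}[{\bf request-wise ratio}]\label{thm:wise}
With perfect predictions, the best request-wise competitive ratio of a deterministic algorithm is $2+\sqrt3$ on a half-line and $9$ on a line.
\end{theorem}
\begin{proof}
All locations and arrival times below are integers. An optimal route serves each request as early as its service order permits, so its completion times are integers too.

{\bf Lower bound on a half-line.}
Suppose that $ON$ is request-wise $c$-competitive with $1<c<2+\sqrt3$. Choose an integer $N$ with $(\rho(c)-c)N\ge3c/(c-1)$. Put $H=20N$, $D=5H$, $M=2H^2+1$ and $M'=H^2+2DMH+1$. The input has
\begin{itemize}
\item one request at each of the points $1,\dots,H$, arriving at time $0$;
\item $M$ requests at $o$ arriving at time $t$, for each $t=1,\dots,H$;
\item $M'$ anchors at the point $D$.
\end{itemize}
The anchors arrive at time $D$ in input $\mathcal R_1$ and at time $D+H$ in input $\mathcal R_2$. Thus $ON$ follows the same route on both inputs until time $D$.

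On $\mathcal R_1$, going straight to $D$ and back serves the anchors on arrival, and serves all other requests at total cost less than $M'$. So every optimal route is at $D$ at time $D$, and it serves the request at $a\in\{1,\dots,H\}$ at time $a$. Hence $ON$ visits each such $a$ by time $ca<D$.

On $\mathcal R_2$, a server can wait at $o$ until time $H$ and then go to $D$. This serves the anchors and the requests at $o$ on arrival, and the rest at total cost less than $M$. So every optimal route serves all requests at $o$ on arrival. Hence $ON$ visits $o$ during $[t,ct]$ for each $t=1,\dots,H$, and these visits are before time $D$.

Let $(T,T')$ be the excursion in which $ON$ first reaches $N$. Then $T\le cN$. Taking $t=\lfloor T\rfloor+1$ gives $T'\le c(T+1)\le20N$. Lemma~\ref{lem:trip} now gives an integer $a$ with $N<a\le10N+1\le H$ that is not reached before time $\rho(c)a-3c/(c-1)>ca$. This is a contradiction.

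{\bf Lower bound on a line.}
Let $c<9$, take $H$ from Lemma~\ref{lem:search}, and put $D=10H$. One request arrives at time $0$ at each nonzero integer of $[-H,H]$. There are $6HD+1$ anchors at $D$ and equally many at $-D$. One group arrives at time $D$ and the other at time $3D$. This gives two inputs that agree before time $D$.

In either input, all anchors can be served on arrival while the other requests cost at most $6HD$. So every optimal route goes straight to the earlier group. A request-wise $c$-competitive algorithm must therefore visit every integer $a\in[-H,H]$ by time $c|a|<D$. This contradicts Lemma~\ref{lem:search}.

{\bf Upper bounds.}
These are known. For the half-line, see \cite{GS}, or Lemma~\ref{lem:late} below with $c=2+\sqrt3$. For the line, use doubling as in \cite{FS}. Round trip $k\in\mathbb Z$ starts at time $2^k$ and turns at $(-1)^k2^{k-1}$. The first visit to $a$ is by time $9|a|$. Consecutive outward visits to $a$ differ in time by a factor of at most $4$. Hence $C_i\le\max\{9|a_i|,4t_i\}$.
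\end{proof}

With the error measure $\delta$, request-independent algorithms meet the same limit for the sum.

\begin{theorem}\label{thm:delta}
For every $0<\delta\le1$ and $c<9$, there is a segment $\mathcal L$ on which no deterministic request-independent algorithm is $c$-competitive with error $\delta$, even if it knows $\delta$.
\end{theorem}
\begin{proof}
Take $c'\in(c,9)$, and let $H$ be given by Lemma~\ref{lem:search} for $c'$. Let $\mathcal L=[-L,L]$ with $L=H/\delta$. Predict $M$ requests at $o$ and one at $-L$. The latter arrives at time $0$ at $-L+2\delta L$. The route of $ON$ is now fixed, and it misses some nonzero integer $a\in[-H,H]$ until after time $c'|a|$. Let the other $M$ requests arrive there at time $0$. The error is exactly $\delta$. We have $ON>c'M|a|$ and $OPT\le M|a|+3L$, so the ratio exceeds $c$ if $M$ was chosen large enough.
\end{proof}

\section{$15/7$-Competitive Lower Bound on a Half-Line with Unknown Weights}
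\label{sec:all}

In this section only, request $r_i$ has a weight $w_i>0$ that is revealed on arrival, and the cost is $\sum_iw_iC_i$. The algorithm may react to arrivals in any way.

\begin{theorem}[{\bf all algorithms}]\label{thm:all}
If weights are revealed on arrival, no deterministic algorithm for weighted online TRP on a half-line has competitive ratio below $15/7$. This holds even if all locations and arrival times are known at time $0$.
\end{theorem}

\noindent{\bf High-Level Overview.}
A very light request appears at $o$. Other requests appear at the farthest point that a server could have reached. Their weights are large enough that returning to $o$ is always too expensive. They are also small enough that the savings of $ON$ grow sublinearly in time. The light request eventually costs $ON$ more than these savings, while it costs $OPT$ almost nothing.

\vspace{1mm}
\noindent{\bf The Input.}
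Put $\kappa=8/7$ and $\gamma=16/21$. The parameters $\eta\in(0,1/2]$, $w_0\in(0,1]$ and the integers $N\le H$ are fixed later. Request $r_0$ arrives at $o$ at time $N$ with weight $w_0$. For $j=1,\dots,H$, request $r_j$ arrives at the point $j$ at time $j$.

Let $y$ be the route of $ON$, and define
\[
\ell(t)=t-y(t),\qquad h(t)=\min\{\ell(t),\gamma t\},\qquad\sigma(t)=(2t+h(t))^{1-\eta}.
\]
The \emph{lag} $\ell$ and the capped lag $h$ are nonnegative and nondecreasing, and $\sigma$ is strictly increasing. Note that $C_j=j+\ell(C_j)$ for $j\ge1$. We measure the savings of $ON$ at an integer time $t$ by
\[
S(t)=\sum_{j=1}^{t}w_j\bigl(\kappa j-h(\min\{C_j,t\})\bigr).
\]
This quantity depends only on the weights and the route up to time $t$. Each of its terms is nonincreasing in $t$.

Let $b=C_0\ge N$ and $E=\lfloor\min\{b,H\}\rfloor$. At each time $t=1,\dots,E$, the adversary chooses $w_t$ so that
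\begin{equation}\label{eq:rule}
S(t)=\sigma(t).
\end{equation}
This also holds at $t=0$. At time $t$, the adversary knows whether $t\le E$. Requests $r_j$ with $j>E$ receive a negligible weight, fixed later.

The terms of $S(t)$ with $j<t$ sum to at most $\sigma(t-1)<\sigma(t)$, and the coefficient of $w_t$ is at least $(\kappa-\gamma)t>t/3$. So $w_t>0$. Write $W_t=\sum_{j=1}^tw_j$. The terms with $j<t$ sum to at least $-tW_{t-1}$, and $\sigma(t)\le3t$. Hence $w_t\le3(3+W_{t-1})$, which gives
\begin{equation}\label{eq:weights}
W_t\le3\cdot4^t\qquad(t\le E).
\end{equation}
Let $Z=\sum_{j=1}^Ew_jj$. Since $\kappa Z\ge S(E)\ge\sqrt{2E}$, we have $Z\ge\sqrt E$.

\begin{lemma}\label{lem:return}
There are absolute constants $N$ and $\eta$ such that $ON\ge(1+\kappa)Z$ whenever $b\le H$.
\end{lemma}
\begin{proof}
Let $X=\max_{t\le b}y(t)$ be attained at time $t_X\ge X$, and let $m=\lfloor X\rfloor$. Since $y(b)=0$,
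\[
b\ge t_X+X=2X+\ell(t_X)\ge2m+h(m).
\]
Thus $m\le b/2$ and $\sigma(m)\le b^{1-\eta}$. No request $r_j$ with $j>m$ is served by time $b$. For $0\le s\le1$, define the rescaled pending weight
\[
P(s)=b^{\eta}\sum_{m<j\le sb}w_j .
\]
For $m<j\le E$ we have $\ell(C_j)\ge\ell(b)=b\ge h(E)+(1-\gamma)b$. For $j\le m$ we have $\ell(C_j)\ge h(\min\{C_j,E\})$. Therefore
\[
ON\ge(1+\kappa)Z-\sigma(E)+(1-\gamma)b^{1-\eta}P(1).
\]
As $\sigma(E)\le(2+\gamma)b^{1-\eta}$, it suffices to prove $P(1)\ge(2+\gamma)/(1-\gamma)=11.6$.

Fix $s\in[1/2,1]$ and let $t=\lfloor sb\rfloor\ge m$. The terms of $S(t)$ with $j\le m$ sum to at most $S(m)=\sigma(m)$. So \eqref{eq:rule} gives
\begin{equation}\label{eq:pending}
\sum_{m<j\le t}w_j(\kappa j-h(t))\ge\sigma(t)-b^{1-\eta}.
\end{equation}
Since $y(t)\le b-t$, we have $h(t)\ge bA(s)-2$, where $A(s)=\min\{2s-1,\gamma s\}$. Also
\[
\sum_{m<j\le t}w_jj=b^{1-\eta}\Bigl(sP(s)-\int_0^sP\Bigr).
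\]
Substitute these into \eqref{eq:pending} and divide by $b^{1-\eta}$. For $N>4$ we obtain
\[
\Bigl(\kappa s-A(s)+\frac2b\Bigr)P(s)\ge\kappa\int_{1/2}^sP+\Bigl(2s+A(s)-\frac4b\Bigr)^{1-\eta}-1 .
\]
Let $\zeta>0$. If $N$ is large enough and $\eta$ is small enough, then for all $b\ge N$ and $s\in[1/2,1]$,
\begin{equation}\label{eq:gronwall}
(\kappa s-A(s)+\zeta)P(s)\ge\kappa\int_{1/2}^sP+2s+A(s)-1-\zeta .
\end{equation}
Let $f_\zeta$ be the continuous function that satisfies \eqref{eq:gronwall} with equality. The coefficient on the left is at least $(\kappa-\gamma)/2>0$. Gronwall's inequality, applied to $\max\{f_\zeta-P,0\}$, gives $P\ge f_\zeta$. The integral of $f_\zeta$ solves a linear differential equation whose coefficients are continuous in $\zeta\ge0$. Hence $f_\zeta(1)\to f_0(1)$ as $\zeta\to0$.

It remains to compute $f=f_0$. We have $f(1/2)=0$, and we differentiate the equation on each linear piece of $A$.
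\begin{itemize}
\item On $[1/2,21/26]$, we get $(1-6s/7)f'=2f+4$. Hence $f(s)=2\bigl(\frac4{7-6s}\bigr)^{7/3}-2$, and $f(21/26)=2(13/7)^{7/3}-2>6.47$.
\item On $[21/26,1]$, we get $sf'=2f+29/4$. Hence $f+29/8$ is proportional to $s^2$.
\end{itemize}
It follows that
\[
f(1)>\Bigl(\frac{26}{21}\Bigr)^2\Bigl(6.47+\frac{29}8\Bigr)-\frac{29}8>11.8 .
\]
A small enough absolute constant $\zeta$ therefore gives $P(1)\ge11.6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $N$ and $\eta$ as in Lemma~\ref{lem:return}, and let $0<\varepsilon<1$. Put $J=\lceil N/\varepsilon\rceil$, and choose $E_0$ with $N(1+3\cdot4^J)\le\varepsilon\sqrt{E_0}$. Put $w_0=\varepsilon/E_0$, and choose $H\ge N$ with $w_0H\ge(3H)^{1-\eta}$. Give each request $r_j$ with $j>E$ the weight $\varepsilon/(3H^2)$. None of these parameters depends on $ON$.

If $b\le H$, then $ON\ge(1+\kappa)Z$ by Lemma~\ref{lem:return}. If $b>H$, then
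\[
ON\ge(1+\kappa)Z-S(H)+w_0H\ge(1+\kappa)Z,
\]
because $S(H)=\sigma(H)\le(3H)^{1-\eta}$. We bound $OPT$ in two cases.

{\bf Case 1: $E<E_0$.} Go straight to $E$, back to $o$, and then to $H$. The requests $r_0,\dots,r_E$ cost at most $Z+2Ew_0\le(1+2\varepsilon)Z$.

{\bf Case 2: $E\ge E_0$.} Wait at $o$ until time $N$, and then go to $H$. The requests $r_0,\dots,r_E$ cost $Z+N(w_0+W_E)$. By \eqref{eq:weights}, $W_E\le3\cdot4^J+Z/J$. Since $Z\ge\sqrt{E_0}$, the cost is again at most $(1+2\varepsilon)Z$.

In both cases, the remaining requests are served by time $3H$ and cost at most $\varepsilon\le\varepsilon Z$. So $ON/OPT\ge(15/7)/(1+3\varepsilon)$.
\end{proof}

\begin{corollary}
In the original model with unweighted requests, no deterministic algorithm on a half-line has competitive ratio below $15/7$.
\end{corollary}
\begin{proof}
Present a request of weight $w$ as $\lceil w/u\rceil$ identical requests, where $u=\varepsilon/(3H(H+1))$, and multiply all costs by $u$. The lower bound on $ON$ is unchanged. The upper bound on $OPT$ grows by at most $\varepsilon\le\varepsilon Z$.
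\end{proof}

\section{$c(\lambda)$-Competitive Lower Bound for Request-Independent Algorithms}
\label{sec:curve}

We return to unweighted requests and predict many of them at $o$. They might all arrive at any one time, so the route must return to $o$ regularly. They might also all arrive at time $0$. Then they cost nothing, and the returns delay the other requests.

\begin{theorem}[{\bf request-independent lower bound}]\label{thm:curve}
For every $\lambda\ge1$, no deterministic request-independent algorithm has competitive ratio below $c(\lambda)$ on inputs with error factor $\lambda$. This holds on a half-line and on a line, even if $\lambda$ is known.
\end{theorem}
\begin{proof}
All requests will lie in $[0,\infty)$. Replacing a route $y$ by $\max\{y,0\}$ delays none of them, so we work on the half-line. Increasing $\lambda$ only adds inputs, so we may assume $\lambda\le2+\sqrt3$. Suppose that $ON$ is $c_0$-competitive, and that $1\le c_0<c<c(\lambda)$.

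Let $R$ be a large integer. Predict $R$ \emph{far} requests, at
\[
p_0=R\quad\text{and}\quad p_i=R/i\quad(i=1,\dots,R-1).
\]
Also predict $M$ requests at $o$, where $c_0(M+2R^2)\le cM$. These predictions fix the route of $ON$.

{\bf Step 1: The route returns regularly.}
Let the far requests arrive at their predicted locations at time $0$, and let the others arrive at an integer time $t\ge1$. Waiting at $o$ until time $t$ and then moving right shows that $OPT\le(M+2R^2)t$. So $ON$ visits $o$ during $[t,ct]$. Consequently, every excursion $(T,T')$ satisfies $T'\le c(T+1)$.

The route must reach $\lambda R$, because a request may arrive there. Put $X_0=\lambda$. While $X_{k-1}<\lambda R$, consider the first excursion that goes beyond $X_{k-1}$. Let $T_k$ be its starting time, and let $X_k$ be the smaller of its height and $\lambda R$. Each such excursion lasts more than $2\lambda$. So the sequence is well defined and ends with $X_K=\lambda R$ for some $K\ge1$. With $U_k=T_k+c/(c-1)$, we have
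\begin{equation}\label{eq:constraints}
2X_k\le(c-1)U_k\quad(1\le k\le K),\qquad U_{k+1}-U_k\ge2X_k\quad(1\le k<K).
\end{equation}

{\bf Step 2: The hard input.}
For $X_{k-1}/\lambda<p\le X_k/\lambda$, put
\[
T(p)=T_k,\qquad a(p)=\max\{p,X_{k-1}\}.
\]
Both functions are nondecreasing on $(1,R]$, and $a(p)\le\lambda p$. Let all requests arrive at time $0$. A far request predicted at $p$ arrives at $p$ if $p>X_{k-1}$, and just beyond $X_{k-1}$ otherwise. This is allowed because $\lambda p>X_{k-1}$. Its completion time exceeds its location by at least $T(p)$. On the other hand, $OPT$ is the sum of the locations. Letting the locations tend to $a(p_i)$ gives
\begin{equation}\label{eq:comp}
\frac1R\sum_{i=0}^{R-1}T(p_i)\le\frac{c-1}R\sum_{i=0}^{R-1}a(p_i).
\end{equation}

{\bf Step 3: The right side of \eqref{eq:comp}.}
The values $1/p_1,\dots,1/p_{R-1}$ are spaced $1/R$ apart. Thus every nonnegative nondecreasing function $\phi$ on $(1,R]$ satisfies
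\begin{equation}\label{eq:riemann}
\frac{\phi(R)}R+\int_1^R\frac{\phi(p)}{p^2}\,dp\ \le\ \frac1R\sum_{i=0}^{R-1}\phi(p_i)\ \le\ \frac{2\phi(R)}R+\int_1^R\frac{\phi(p)}{p^2}\,dp .
\end{equation}
Consider the integral of $a(p)/p^2$ over the $k$th interval, and let $s=X_k/X_{k-1}$. If $s\ge\lambda$, it equals $\lambda-1+\ln(s/\lambda)$. If $s<\lambda$, it equals $\lambda-\lambda/s$. This is at most the former expression, because $\ln(\lambda/s)\le\lambda/s-1$. Put $\mu=(c-1)(\lambda-1-\ln\lambda)$. Summing over $k$, the right side of \eqref{eq:comp} is at most
\begin{equation}\label{eq:right}
K\mu+(c-1)(\ln R+2\lambda).
\end{equation}

{\bf Step 4: The left side of \eqref{eq:comp}.}
By \eqref{eq:riemann} and summation by parts, the left side is at least
\begin{equation}\label{eq:left}
\frac{\lambda T_K}{X_K}+\sum_{k=1}^K\lambda T_k\Bigl(\frac1{X_{k-1}}-\frac1{X_k}\Bigr)
=T_1+\sum_{k=1}^{K-1}\lambda\,\frac{U_{k+1}-U_k}{X_k}.
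\end{equation}
Observation~\ref{obs:root} gives $g(c,\lambda)<0$ and $c<2+\sqrt3$. These say that $2\lambda-\mu>(c-1)\ln c$ and $2c/(c-1)>c-1$. So we can fix a constant $\beta>c-1$, depending only on $c$ and $\lambda$, with
\[
\beta\ln c\le2\lambda-\mu\qquad\text{and}\qquad\beta\le\frac{2c}{c-1}.
\]
Let $q_k=U_{k+1}/U_k$. We claim that the $k$th term of the last sum in \eqref{eq:left} is at least $\mu+\beta\ln q_k$.
\begin{itemize}
\item {\bf Case 1: $q_k\le c$.} By the second inequality of \eqref{eq:constraints}, the term is at least $2\lambda\ge\mu+\beta\ln c\ge\mu+\beta\ln q_k$.
\item {\bf Case 2: $q_k>c$.} By the first inequality of \eqref{eq:constraints}, the term is at least
\[
\frac{2\lambda(q_k-1)}{c-1}=2\lambda+\frac{2\lambda c}{c-1}\Bigl(\frac{q_k}c-1\Bigr)\ge\mu+\beta\ln c+\beta\ln\frac{q_k}c .
\]
\end{itemize}

Combining the claim with \eqref{eq:comp}, \eqref{eq:right} and \eqref{eq:left} yields
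\[
(T_1-\beta\ln U_1)+\beta\ln U_K\le\mu+(c-1)(\ln R+2\lambda).
\]
Since $U_1=T_1+c/(c-1)$ and $T_1\ge0$, the first bracket is bounded below by a constant that depends only on $c$ and $\beta$. By \eqref{eq:constraints}, $U_K\ge2\lambda R/(c-1)$. Hence $(\beta-(c-1))\ln R$ is at most a constant that depends only on $c$ and $\lambda$. This is false for large $R$.
\end{proof}

\section{$c(\lambda)$-Competitive Deterministic Algorithm on a Half-Line}
\label{sec:alg}

\noindent{\bf High-Level Overview.}
We keep the geometric round trips of \cite{GS} but lower their growth factor to $c=c(\lambda)$. Requests just beyond a turning point then have ratio above $c$. We use the predictions to place the turning points so that the other requests make up for this loss.

If $\lambda>2+\sqrt3$, we run the algorithm with $\lambda=2+\sqrt3$. By Observation~\ref{obs:root}, we then have $\lambda\le c\le\rho(c)$. For a scale $\tau>0$ and $k\in\mathbb Z$, let
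\[
X_k=\tau c^k,\qquad T_k=\frac{2X_k}{c-1}.
\]
Round trip $RT_k$ leaves $o$ at time $T_k$, turns at $X_k$, and returns at time $T_k+2X_k=T_{k+1}$. Define the \emph{charge} of a prediction by $e_\tau(0)=0$ and, for $X_{k-1}<p\le X_k$,
\[
e_\tau(p)=\begin{cases}
T_k-(c-1)p&\text{if }\lambda p\le X_k,\\
(\rho(c)-c)X_k&\text{if }\lambda p>X_k.
\end{cases}
\]

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE $c\leftarrow c(\lambda)$.
\STATE Among the scales $\tau=\lambda p_j$ with $p_j>0$, choose one that minimizes $\sum_ie_\tau(p_i)$. If there is none, take $\tau=1$.
\STATE Follow the round trips $RT_k$ with turning points $X_k=\tau c^k$.
\end{algorithmic}
\caption{Shifted round trips on a half-line}
\label{alg:shift}
\end{algorithm}

For $n$ requests, Algorithm~\ref{alg:shift} evaluates at most $n^2$ charges. The infinitely many initial trips are only a convenience. Those that end by time $1$ can be replaced by one trip of the same total duration. Since arrival times are integers, this delays no request.

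Let $F(a)$ be the time of the first visit to $a$. Then $F(0)=0$, and $F(a)=T_k+a$ for $X_{k-1}<a\le X_k$. The estimate for late arrivals in the next proof also appears in \cite{MS2}.

\begin{lemma}\label{lem:late}
For every scale $\tau$, each request satisfies
\[
C_i-c\max\{a_i,t_i\}\le F(a_i)-ca_i\qquad\text{and}\qquad C_i\le\rho(c)\max\{a_i,t_i\}.
\]
\end{lemma}
\begin{proof}
Since $T_k=(\rho(c)-1)X_{k-1}$, we have $F(a)\le\rho(c)a$. If $t_i\le F(a_i)$, then $C_i=F(a_i)$ and both claims follow. Otherwise, let $j$ be the largest index with $T_j+a_i<t_i$. Trip $RT_{j+1}$ reaches $a_i$, so
\[
C_i\le cT_j+a_i<ct_i-(c-1)a_i .
\]
Both claims follow because $F(a_i)\ge a_i$ and $\rho(c)\ge c$.
\end{proof}

\begin{lemma}\label{lem:charge}
If $p\le a\le\lambda p$, then $F(a)-ca\le e_\tau(p)$.
\end{lemma}
\begin{proof}
The case $p=0$ is clear, so let $X_{k-1}<p\le X_k$. If $\lambda p\le X_k$, then $F(a)-ca=T_k-(c-1)a\le e_\tau(p)$. Otherwise, $a\le\lambda X_k\le X_{k+1}$. So $X_{j-1}<a\le X_j$ for some $j\in\{k,k+1\}$, and
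\[
F(a)-ca\le T_j-(c-1)X_{j-1}=(\rho(c)-c)X_{j-1}\le(\rho(c)-c)X_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shift}
The scale chosen by Algorithm~\ref{alg:shift} satisfies $\sum_ie_\tau(p_i)\le0$.
\end{lemma}
\begin{proof}
We may assume that some prediction is positive. Choose $\ln\tau$ uniformly from $[0,\ln c)$, and fix $p>0$. Let $X_k$ be the first turning point at or beyond $p$. Then $v=X_k/p$ has density $1/(v\ln c)$ on $[1,c)$. Hence
\begin{align*}
\frac{\ln c}p\,\mathbb E[e_\tau(p)]
&=\int_1^\lambda(\rho(c)-c)\,dv+\int_\lambda^c\Bigl(\frac2{c-1}-\frac{c-1}v\Bigr)dv\\
&=2\lambda-(c-1)\Bigl(\lambda-1+\ln\frac c\lambda\Bigr)=0
\end{align*}
by \eqref{eq:curve}. So some scale has total charge at most $0$.

It remains to move this scale to one that the algorithm tests. For $p>0$, let $Y\in[\lambda p,c\lambda p)$ be the first turning point at or beyond $\lambda p$. The charge of $p$ is $2Y/(c-1)-(c-1)p$ if $Y<cp$, and $(\rho(c)-c)Y/c$ otherwise. The two expressions agree at $Y=cp$, so the charge is nondecreasing in $Y$. Decrease $\tau$ until some $\lambda p_j>0$ is a turning point. No $Y$ increases, and hence no charge increases. The resulting turning points are those of the scale $\lambda p_j$.
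\end{proof}

\begin{theorem}\label{thm:alg}
On a half-line, Algorithm~\ref{alg:shift} with parameter $\lambda$ is $c(\lambda)$-competitive on inputs with error factor $\lambda$. It is $\rho(c(\lambda))$-competitive on all inputs, whatever the error.
\end{theorem}
\begin{proof}
The second claim follows from Lemma~\ref{lem:late}. It implies the first when $\lambda\ge2+\sqrt3$, since then $\rho(c)=c$. For smaller $\lambda$, Lemmas~\ref{lem:late}--\ref{lem:shift} give
\[
ON-c\cdot OPT\le\sum_i\bigl(C_i-c\max\{a_i,t_i\}\bigr)\le\sum_ie_\tau(p_i)\le0.\qedhere
\]
\end{proof}

Theorem~\ref{thm:curve} shows that the first guarantee is optimal for request-independent algorithms. The second is optimal as well.

\begin{corollary}[{\bf unknown error}]\label{cor:pareto}
Let $c(1)\le c\le2+\sqrt3$. Consider the deterministic request-independent algorithms on a half-line that receive no error bound and are $c$-competitive with perfect predictions. The best ratio that such an algorithm can guarantee with arbitrary predictions is exactly $3+2/(c-1)$.
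\end{corollary}
\begin{proof}
By continuity, $c=c(\lambda)$ for some $\lambda$. Running Algorithm~\ref{alg:shift} with this fixed parameter gives the upper bound. For the lower bound, predict a single request at $o$. It may arrive there at any integer time, so every excursion satisfies $T'\le c(T+1)$. With arbitrary error, it may instead arrive anywhere at time $0$. So the route must reach every $N$, and Lemma~\ref{lem:trip} with $N\to\infty$ shows that the ratio is at least $\rho(c)$.
\end{proof}

For example, with no knowledge of the error, one algorithm is $2.887$-competitive when the predictions are perfect and $4.061$-competitive in all cases.

\section{Concluding Remarks}

We have shown that location predictions cannot improve the deterministic request-wise ratio on a half-line or a line. For the sum on a half-line, they improve request-independent algorithms from $2+\sqrt3$ to exactly $c(\lambda)$. Any deterministic ratio below $c(1)\approx2.887$ therefore requires reacting to arrivals.

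We have not determined the best ratio for the sum over all algorithms. Theorem~\ref{thm:all} applies to all deterministic algorithms, but it needs unknown weights or multiplicities, while Theorem~\ref{thm:alg} needs known ones. The two bounds thus concern different models. It also remains open whether $c(1)$ can be attained on a full line with perfect predictions.

\end{document}
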